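# A short analysis of the repeated $I+S_{max}$ preconditioner for the Gauss-Seidel method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arenas, Castillo and Yong showed that finitely many $I+S_{max}$ steps make a nonsingular diagonally dominant matrix lower triangular. A one-paragraph proof is given, which also shows that $2^n-n-1$ steps suffice for a matrix of order $n$. Some such matrices need $2^{n-1}-1$ steps. For nonsingular diagonally dominant Z-matrices with positive diagonal, a single matrix inequality shows that the spectral radius of the Gauss-Seidel iteration matrix is less than 1 and never increases. The strict decrease that those authors state for irreducible matrices of this class is false in general. A $3\times3$ counterexample is presented, and the steps at which the decrease is strict are characterized in the irreducible case.

**Keywords:** Preconditioning, Gauss-Seidel method, regular splitting, finite termination.
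**MSC2010:** 65F08, 65F10.

## 1. Introduction

A common way to accelerate the Gauss-Seidel method for a nonsingular system $Ax=b$ is to eliminate some entries above the diagonal before iterating. Write $A=M-N$, where $M$ is the lower triangular part of $A$, diagonal included. The rate of convergence is governed by $\rho(M^{-1}N)$, and the elimination is meant to lower this number. The preconditioner analyzed in [5] removes the first superdiagonal. The $I+S_{max}$ preconditioner of [6] removes, in each row, an entry of largest modulus to the right of the diagonal.

Arenas, Castillo and Yong [1] proposed repeating the $I+S_{max}$ step. This produces matrices $A_t=M_t-N_t$ and spectral radii $\rho_t=\rho(M_t^{-1}N_t)$. Under their standing assumption that $A$ is nonsingular, their main result has two parts. If $A$ is diagonally dominant, then some $A_t$ is lower triangular [1, Theorem 3.1]. If $A$ is also an irreducible Z-matrix with positive diagonal, then [1, Theorem 3.2] asserts that, for some $k$,

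$$1>\rho_0>\rho_1>\cdots>\rho_k=0. \tag{1}$$

The only proof of the first part known to us is the one in [1], an induction on the order of $A$ with two block partitions and a case distinction. A termination result for a symmetric variant appears in [3]. The second part is deduced in [1] from a comparison based on Perron vectors. The non-strict inequality for one step is also a special case of a theorem of Song [8, Theorem 3.2], whose proof uses a Perron vector for irreducible matrices and a limiting argument for reducible ones.

In Section 3 we give a short argument for each part. Termination holds because the zero pattern of the last unfinished row, read as a binary number, decreases at every step. This also gives a bound in terms of $n$, which was left open in [1]. Monotonicity holds because the nonnegative matrices $N_tA_t^{-1}$ decrease entrywise, and this needs neither irreducibility nor a limit. Comparing splittings through matrices such as $A^{-1}N$ or $A^{-1}M$ is a classical idea; see [9, 10] and [8, Lemma 2.13].

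We do not prove (1) as printed, because it is false: all inequalities after the first must in general be weakened to $\ge$. Section 4, on which the main proofs do not depend, gives a counterexample and determines exactly which inequalities are strict under the hypotheses of (1). It also shows that the bound on the number of steps is correct to within a factor of 2.

## 2. Preliminary results

All matrices are real, and inequalities between them are entrywise. A *Z-matrix* has nonpositive off-diagonal entries. A matrix is *diagonally dominant* if $|a_{i,i}|\ge\sum_{j\ne i}|a_{i,j}|$ for all $i$.

Call row $i$ *active* if it has a nonzero entry to the right of the diagonal. For an active row, let $k_i$ be the first column $j>i$ at which $|a_{i,j}|$ is largest, and put $s_i=-a_{i,k_i}/a_{k_i,k_i}$. The matrix $S=S_{max}$ has the entry $s_i$ in position $(i,k_i)$ for each active $i$, and zeros elsewhere. One step replaces $A$ by $\widehat A=(I+S)A=\widehat M-\widehat N$. Inactive rows are unchanged, while for active rows

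$$\widehat a_{i,j}=a_{i,j}+s_i\,a_{k_i,j},\qquad \widehat a_{i,k_i}=0. \tag{2}$$

We use two facts from Perron-Frobenius theory [2, Chapter 2].

- **(P1)** If $B\ge0$, then $\rho(B)$ is an eigenvalue of $B$ with a nonnegative eigenvector.
- **(P2)** If $0\le B'\le B$, then $\rho(B')\le\rho(B)$. The inequality is strict if $B'\neq B$ and all entries of $B$ are positive.

The two lemmas below are standard, and their proofs are included for completeness. The first is the usual estimate for Gaussian elimination; compare [1, Lemma 2.3]. The second is Varga's formula for regular splittings [9, Theorem 3.29].

**Lemma 2.1.** *If $A$ is nonsingular and diagonally dominant, then the step is defined and $\widehat A$ is nonsingular and diagonally dominant. If moreover $A$ is a Z-matrix with positive diagonal, then so is $\widehat A$, and $S\ge0$ and $\widehat M\le M$.*

*Proof.* A nonsingular diagonally dominant matrix has no zero on its diagonal, since otherwise a whole row would vanish. So $S$ is defined, and $\widehat A$ is nonsingular because $\det(I+S)=1$. For an active row $i$, with $k=k_i$, we have $|s_ia_{k,k}|=|a_{i,k}|$, and (2) gives

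$$\sum_{j\ne i}|\widehat a_{i,j}|\le\big(|a_{i,i}|-|a_{i,k}|\big)+|s_i|\big(|a_{k,k}|-|a_{k,i}|\big)=|a_{i,i}|-|s_ia_{k,i}|\le|\widehat a_{i,i}|.$$

If $A$ is a Z-matrix with positive diagonal, then $s_i>0$, so $\widehat a_{i,j}\le a_{i,j}$ for all $j\ne k$. Hence $\widehat A$ is a Z-matrix and $\widehat M\le M$. Also $\widehat a_{i,i}=|a_{i,i}|-|s_ia_{k,i}|$, which is nonnegative by the estimate above and nonzero by the first sentence of the proof. ∎

**Lemma 2.2.** *Let $A=M-N$ with $A^{-1}\ge0$, $M^{-1}\ge0$ and $N\ge0$, and put $r=\rho(NA^{-1})$. Then $\rho(M^{-1}N)=r/(1+r)$.*

*Proof.* The matrices $T=M^{-1}N$ and $H=A^{-1}N$ are nonnegative, $\rho(H)=r$, and $(I-T)(I+H)=I$. So they have the same eigenvectors, and corresponding eigenvalues $\tau$ and $\mu$ satisfy $\tau=\mu/(1+\mu)$. Applying (P1) to $H$ gives $\rho(T)\ge r/(1+r)$. Applying it to $T$ gives a nonnegative eigenvector, whose eigenvalue $\mu$ for $H$ must lie in $[0,r]$. Thus $\rho(T)=\mu/(1+\mu)\le r/(1+r)$. ∎

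## 3. The repeated $I+S_{max}$ preconditioner

Let $A_0=A$ and $A_{t+1}=(I+S_t)A_t$, where $S_t$ is the matrix $S_{max}$ of $A_t$. A lower triangular matrix is left unchanged by the step.

**Theorem 3.1.** *Let $A$ be an $n\times n$ matrix for which all steps are defined; by Lemma 2.1, any nonsingular diagonally dominant matrix qualifies. Then $A_K$ is lower triangular for some $K\le 2^n-n-1$.*

*Proof.* If $A_t$ is not lower triangular, let $i$ be its last active row. Let $w$ be the sum of $2^{\,j-i-1}$ over the columns $j>i$ in which that row is nonzero, so that $1\le w\le 2^{n-i}-1$. The next step does not change the rows below $i$. It adds to row $i$ a multiple of row $k_i$, which is inactive and therefore vanishes to the right of column $k_i$. Hence the binary digit of $w$ for column $k_i$ changes from 1 to 0, and no higher digit changes. So the pair $(i,w)$ decreases lexicographically at each step until no active row remains. There are only $\sum_{i=1}^{n-1}(2^{n-i}-1)=2^n-n-1$ possible pairs. ∎

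**Theorem 3.2.** *Let $A$ be a nonsingular diagonally dominant Z-matrix with positive diagonal, and let $K$ be as in Theorem 3.1. Then the matrices $G_t=N_tA_t^{-1}$ satisfy $G_0\ge G_1\ge\cdots\ge G_K=0$, and*

$$1>\rho_0\ge\rho_1\ge\cdots\ge\rho_K=0 .$$

*Proof.* By Lemma 2.1, each $A_t$ is a Z-matrix with positive diagonal. So $N_t\ge0$, and forward substitution gives $M_t^{-1}\ge0$. In particular $A_t^{-1}=M_t^{-1}\ge0$ for $t\ge K$. Since $A_t^{-1}=A_{t+1}^{-1}(I+S_t)$ and $S_t\ge0$, descending from $K$ shows that $A_t^{-1}\ge A_{t+1}^{-1}\ge0$ for all $t$. Using $M_{t+1}\le M_t$, we obtain

$$0\le G_{t+1}\le N_{t+1}A_t^{-1}=M_{t+1}A_t^{-1}-I-S_t\le M_tA_t^{-1}-I=G_t. \tag{3}$$

By (P2), $\rho(G_t)$ is nonincreasing. By Lemma 2.2, $\rho_t=\rho(G_t)/(1+\rho(G_t))$, which is therefore nonincreasing and less than 1. Finally, $N_K=0$. ∎

## 4. Sharpness of the results

### 4.1. A counterexample to strict decrease

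The one-dimensional discrete Laplacian of order 3 satisfies all the hypotheses of (1). It gives

$$A_0=\begin{pmatrix}2&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix},\quad
A_1=\begin{pmatrix}\frac32&0&-\frac12\\-1&\frac32&0\\0&-1&2\end{pmatrix},\quad
A_2=\begin{pmatrix}\frac32&-\frac14&0\\-1&\frac32&0\\0&-1&2\end{pmatrix}.$$

No ties occur in the choice of the $k_i$, and

$$M_1^{-1}N_1=\begin{pmatrix}0&0&\frac13\\0&0&\frac29\\0&0&\frac19\end{pmatrix},\qquad
M_2^{-1}N_2=\begin{pmatrix}0&\frac16&0\\0&\frac19&0\\0&\frac1{18}&0\end{pmatrix}.$$

Thus $\rho_1=\rho_2=1/9$, and (1) fails. Since $A_1$ is irreducible, it is also a counterexample to [1, Lemma 2.5]. The two iteration matrices share the Perron vector $(3,2,1)^T$, which is the case dismissed at the end of the proof of that lemma.

### 4.2. A criterion for strict decrease

In this subsection $A$ is irreducible and satisfies the hypotheses of Theorem 3.2. The later matrices $A_t$ may be reducible, as $A_2$ is above. We handle this with directed graphs, a familiar tool in the comparison of splittings [4, 7]. When $A_t$ and $A_{t+1}$ are both irreducible, the sufficiency part of Theorem 4.2 is contained in [8, Theorem 3.3].

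Let $\Gamma_t$ have an arc $i\to j$ whenever $i\ne j$ and the $(i,j)$ entry of $A_t$ is nonzero. Active rows and the numbers $k_i$, $s_i$ refer to $A_t$. By (2) and the signs of the entries, the successors of an active $i$ in $\Gamma_{t+1}$ are the successors of $i$ or of $k_i$ in $\Gamma_t$, other than $i$ and $k_i$. Inactive vertices keep their successors. In particular, an arc $i\to j$ with $j<i$ is never removed. A set of vertices is *closed* if no arc leaves it.

**Lemma 4.1.** *In each $\Gamma_t$, every nonempty closed set contains every cycle.*

*Proof.* This holds for $t=0$ by irreducibility. Assume it for $t$, let $R$ be nonempty and closed in $\Gamma_{t+1}$, and put

$$R'=R\cup\{k_i: i\in R\text{ active}\}.$$

The $\Gamma_t$-successors of each such $k_i$ lie in $R$, and those of each vertex of $R$ lie in $R'$. So $R'$ is closed in $\Gamma_t$.

Take a cycle of $\Gamma_{t+1}$ and an arc $v\to w$ on it with $w<v$. Each arc of $\Gamma_{t+1}$ comes from a path in $\Gamma_t$, so $v$ lies on a cycle of $\Gamma_t$, and hence $v\in R'$. It suffices to show that $w\in R$, which is clear if $v\in R$. If $v\in R'\setminus R$, all $\Gamma_t$-successors of $v$ lie in $R$. Either $w$ is one of them, or $v\to k_v\to w$ in $\Gamma_t$. In the latter case $k_v\in R$, and the arc $k_v\to w$ survives in $\Gamma_{t+1}$ because $w<v<k_v$. So again $w\in R$. ∎

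**Theorem 4.2.** *Let $A$ be an irreducible nonsingular diagonally dominant Z-matrix with positive diagonal. Then $\rho_t>0$ if and only if $\Gamma_t$ has a cycle. Moreover, $\rho_{t+1}<\rho_t$ if and only if there is an active $i$ on a cycle of $\Gamma_t$ such that row $k_i$ of $A_t$ has a nonzero entry in a column $j\le i$ or $j>k_i$. In particular, (1) holds if the first column of $A$ has no zero entry.*

*Proof.* Let $C$ be the set of vertices on cycles of $\Gamma_t$, and let $J$ be the set of active vertices in $C$. Every cycle meets $J$. By Lemma 4.1, every vertex reaches every vertex of $C$. It follows that $C$ is closed.

Write $M_t=D-L$, with $D$ diagonal and $L$ strictly lower triangular. Since $\rho_t<1$,

$$A_t^{-1}=\sum_{m\ge0}(M_t^{-1}N_t)^mM_t^{-1},\qquad M_t^{-1}=\sum_{m\ge0}(D^{-1}L)^mD^{-1}.$$

So $(A_t^{-1})_{j,l}>0$ exactly when $l=j$ or $l$ is reachable from $j$. Consequently $(G_t)_{i,l}>0$ exactly when some walk from $i$ to $l$ begins with an arc to a vertex larger than $i$.

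It follows that the $J\times J$ submatrix of $G_t$ is positive. It also follows that all cycles in the graph of $G_t$, loops included, lie in $J$. By (3), the latter is true of $G_{t+1}$ as well. A characteristic polynomial depends only on the entries that lie on cycles, so both spectral radii are those of the $J\times J$ submatrices, and both are zero if $J$ is empty. By (P2) and Lemma 2.2, $\rho_t>0$ exactly when $J\neq\emptyset$, and $\rho_{t+1}<\rho_t$ exactly when $G_t-G_{t+1}$ is nonzero on $J\times J$.

Since $N_{t+1}A_t^{-1}=G_{t+1}(I+S_t)$, the equalities in (3) give

$$G_t-G_{t+1}=(I+G_{t+1})S_t+(M_t-M_{t+1})A_t^{-1},$$

and both terms on the right are nonnegative.

The rows of $I+G_{t+1}$ indexed by $J$ have positive diagonal entries and vanish outside the columns in $C$. So the first term is nonzero on $J\times J$ exactly when $k_i\in J$ for some $i\in J$. As $k_i\in C$ automatically, this says that row $k_i$ has a nonzero entry in a column $j>k_i$.

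The columns of $A_t^{-1}$ indexed by $J$ are positive. So the second term is nonzero on $J\times J$ exactly when some row $i\in J$ of $M_t-M_{t+1}$ is nonzero. By (2), this says that row $k_i$ has a nonzero entry in a column $j\le i$. The criterion follows.

Finally, if the first column of $A$ has no zero entry, neither does that of $A_t$. Then the criterion holds with $j=1$ whenever $\rho_t>0$. ∎

### 4.3. Matrices requiring exponentially many steps

The process can be made to run through a binary counter. Let $n\ge2$, $q=1/4$ and $b_j=2^{j-2}$ for $2\le j\le n$. Let $A$ have unit diagonal and

$$a_{j,1}=-q,\qquad a_{1,j}=a_{i,j}=-q^{b_j}\qquad(2\le j\le n,\ \ j<i\le n),$$

with all other entries zero. This is an irreducible, strictly diagonally dominant Z-matrix, and only its first row is active. We claim that, for $0\le t\le 2^{n-1}-1$ and $j\ge2$,

$$(A_t)_{1,j}=\begin{cases}-q^{\,b_j(\lfloor t/b_j\rfloor+1)},&\text{if }\lfloor t/b_j\rfloor\text{ is even},\\ 0,&\text{otherwise}.\end{cases} \tag{4}$$

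This holds for $t=0$. Assume it for some $t<2^{n-1}-1$, and choose $k$ so that $t+1$ is an odd multiple of $b_k$. By (4), the first row vanishes in the columns $2\le j<k$ and equals $-q^{t+1}$ in column $k$. Its entries to the right of column $k$ have smaller modulus. Hence $k_1=k$ and $s_1=q^{t+1}$. The step puts $-q^{t+1+b_j}$ in the columns $2\le j<k$, puts zero in column $k$, and leaves the later columns unchanged. This is (4) for $t+1$.

The first row is therefore active for every $t<2^{n-1}-1$, and by (4) it is inactive for $t=2^{n-1}-1$. So exactly $2^{n-1}-1$ steps are needed.

## 5. Concluding remarks

Finite termination of the repeated $I+S_{max}$ step follows from the zero pattern alone, as long as the steps are defined. For nonsingular diagonally dominant Z-matrices with positive diagonal, the monotonicity of the spectral radius then follows from inequality (3). Irreducibility does not guarantee strict decrease, but irreducibility together with a first column free of zeros does.

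For nonsingular diagonally dominant matrices of order $n$, the largest possible number of steps lies between $2^{n-1}-1$ and $2^n-n-1$. We have not determined its exact value.

## References

[1] Arenas I., Castillo P. and Yong X., "An extension of the $I+S_{max}$ preconditioner for the Gauss-Seidel method", *Rev. Integr. Temas Mat.* 31 (2013), no. 1, 1–14.

[2] Berman A. and Plemmons R.J., *Nonnegative Matrices in the Mathematical Sciences*, Classics in Applied Mathematics, 9, SIAM, 1994.

[3] Cajigas J., Arenas I. and Castillo P., "An acceleration technique for the Gauss-Seidel method applied to symmetric linear systems", *Rev. Integr. Temas Mat.* 32 (2014), no. 1, 91–100.

[4] Elsner L., Frommer A., Nabben R., Schneider H. and Szyld D.B., "Conditions for strict inequality in comparisons of spectral radii of splittings of different matrices", *Linear Algebra Appl.* 363 (2003), 65–80.

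[5] Gunawardena A.D., Jain S.K. and Snyder L., "Modified iterative methods for consistent linear systems", *Linear Algebra Appl.* 154–156 (1991), 123–143.

[6] Kotakemori H., Harada K., Morimoto M. and Niki H., "A comparison theorem for the iterative method with the preconditioner $(I+S_{max})$", *J. Comput. Appl. Math.* 145 (2002), no. 2, 373–378.

[7] Schneider H., "Theorems on M-splittings of a singular M-matrix which depend on graph structure", *Linear Algebra Appl.* 58 (1984), 407–424.

[8] Song Y., "On preconditioned AOR method for solving linear systems", arXiv:2002.00690, 2020.

[9] Varga R.S., *Matrix Iterative Analysis*, 2nd ed., Springer, Berlin, 2000.

[10] Woźnicki Z.I., "Matrix splitting principles", *Int. J. Math. Math. Sci.* 28 (2001), no. 5, 251–284.
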